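# The Alternating Knowledge Gradient Is Inconsistent for Two-Stage Stochastic Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage stochastic program asks for a design, fixed before the environment is known, and a policy that reacts to the environment. For expensive black-box objectives, Buckingham, Couckuyt and Branke proposed a joint and an alternating knowledge gradient. They proved the first consistent and found that the two perform alike in experiments. We show that the second is inconsistent, even when the objective is drawn from the algorithm's own Matérn prior and its acquisition functions are maximized over the whole input space. For smoothness $\nu$ and dimension $d$, this holds at every noise level when $\nu+d/2$ is an integer, as for the Matérn-5/2 kernel in odd dimension. It holds for every $\nu$ if the objective may be evaluated slightly outside the feasible set. The cause is a screening effect that is uniform over all configurations of past queries. The failure can also be typical. In a family of three-dimensional problems its probability tends to one, and infinitely many evaluations add nothing, to leading order, to the value of the initial recommendation.

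## 1 Introduction

Engineers often have to choose a piece of hardware together with the rule that will operate it. Improving the two in turn is convenient, but can stall at a pair in which each component is best for the other while the combination is poor.

Buckingham et al. (2024) brought Bayesian optimization to this problem. Their *joint knowledge gradient* (jKG) values an evaluation by how much it would improve the design and the policy together, and they prove it consistent. Their *alternating knowledge gradient* (aKG) takes turns valuing improvements to the design and to the policy. It needs fewer approximations and comes close to jKG in their experiments, but its convergence is not analyzed.

There is reason to hope that aKG escapes the usual defect of alternation, because only its *valuation* alternates. It keeps one Gaussian process model of the whole objective, and every query may move all the variables. A distant point is correlated with the alternatives under comparison, so it generally has some value. As nearby points are exhausted, one expects the distant point to be chosen eventually.

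In this work, we show that this expectation is wrong: nearby observations destroy the value of distant ones even faster than their own. We prove a deterministic bound on the number of queries that a knowledge gradient ever makes in the interior of the domain, away from the alternatives it compares. We deduce that aKG is inconsistent, both in its exact form and with the randomly refreshed discretizations used to compute it. We then determine the size of the loss in a family of problems with short length scales. Occasional joint steps restore consistency.

### 1.1 Problem statement

Let $\mathbb X,\mathbb Y,\mathbb U$ be compact boxes of positive dimension with non-empty interior, containing the designs, adjustable variables and environments. Put $D=\mathbb X\times\mathbb Y\times\mathbb U\subset\mathbb R^d$. The environment $u$ has a known law $P$. We assume only that $P(\operatorname{int}\mathbb U)>0$, and write $D_P=\mathbb X\times\mathbb Y\times\operatorname{supp}P$.

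A *plan* $a=(x,g)$ consists of a design $x$ and a Borel policy $g:\mathbb U\to\mathbb Y$. We identify it with the law of $(x,g(u),u)$ on $D$. For continuous $\psi$, let

$$
\bar\psi(a)=\int\psi\,da,\qquad \Phi(\psi)=\max_a\bar\psi(a)=\max_x\mathbb E_u\max_y\psi(x,y,u).
$$

The objective $f$ is observed at queries $z^1,z^2,\dots$ with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma\ge0$. The queries lie in a compact box $Q\supseteq D$; Buckingham et al. take $Q=D$. The first $n_0$ queries form the initial sample. If the plan $\hat a^n$ is recommended after $n$ observations, the simple regret is

$$
r^n=\Phi(f)-\bar f(\hat a^n).
$$

An algorithm is *consistent* if $r^n\to0$ almost surely when $f$ is drawn from its prior. As in the consistency theorem for jKG, the hyperparameters are known and fixed.

### 1.2 Related work

Consistency of knowledge gradient methods is known for finitely many alternatives (Frazier et al., 2009), continuous domains (Bect et al., 2019), averaged objectives (Toscano-Palmerin and Frazier, 2022) and selection with covariates (Ding et al., 2022). The closest result to ours is the consistency of jKG (Buckingham et al., 2024, Theorem 3.2). In each case, the acquisition function compares all the alternatives among which the final choice is made. The two halves of aKG do not.

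Expected improvement with a fixed Matérn prior produces dense queries (Vazquez and Bect, 2010). It can fail with estimated hyperparameters (Bull, 2011) or analytic kernels (Yarotsky, 2013). Those counterexamples use specially constructed objectives, whereas our failure has positive probability under a correctly specified prior. We borrow the familiar device, used by Bull among others, of hiding a bump in an unsampled region. That ordinary alternating optimization stops at partial optima is classical (Wendell and Hurter, 1976). The difficulty for aKG is to prove that an unsampled region remains.

Screening in kriging was studied by M. L. Stein (2002, 2011). Exponential localization for well-spread points was proved by Hangelbroek et al. (2010) and Schäfer et al. (2021). Gramacy and Apley (2015) observed that greedy variance reduction does select some distant points. Sung et al. (2018) bounded their distance in terms of the current sample and the smallest eigenvalue of its kernel matrix. We need a bound that does not deteriorate as the queries cluster or the noise vanishes. Our tools come from elliptic equations: cut-off estimates in which a non-negative potential cancels, as in Agmon (1982), and the iteration argument of Giaquinta and Giusti (1982).

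## 2 Background

### 2.1 Gaussian processes

Let $f\sim\mathcal{GP}(\mu,k)$, where $\mu$ is continuous and $k$ is a Matérn kernel with smoothness $\nu>0$ and any length scale in each coordinate. Put $s=\nu+d/2$.

Let $\mathcal F^n$ be generated by the first $n$ observations and the algorithm's random seed, which is independent of $f$ and the noise. All choices are measurable functions of this information. Write $\mu^n,k^n$ for the posterior mean and covariance, and define

$$
e^n_z=\frac{k^n(\cdot,z)}{\sqrt{k^n(z,z)+\sigma^2}},\qquad e_{n+1}=e^n_{z^{n+1}},
$$

with $0/0=0$. Then

$$
\mu^{n+1}=\mu^n+Z^{n+1}e_{n+1},\qquad k^{n+1}=k^n-e_{n+1}\otimes e_{n+1},\tag{1}
$$

where $Z^{n+1}$ is standard normal given $\mathcal F^n$.

### 2.2 Knowledge gradient

A *menu* $\mathcal M^n$ is a set of probability measures on $D$ with an *incumbent* $a^n\in\mathcal M^n$ that maximizes $\bar\mu^n$ over the set. Its *support* $S^n$ is the closure of the union of the supports of its members. Its knowledge gradient is

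$$
\alpha^n(z)=\mathbb E_Z\sup_{b\in\mathcal M^n}\int(\mu^n+Ze^n_z)\,d(b-a^n),\qquad Z\sim\mathcal N(0,1).
$$

For $n\ge n_0$, the next query satisfies

$$
\alpha^n(z^{n+1})\ge\gamma\sup_{z\in Q}\alpha^n(z)\tag{2}
$$

for a fixed $\gamma\in(0,1]$. Exact maximization is the case $\gamma=1$. We use a relative tolerance because an additive one stops constraining the query once $\alpha^n$ falls below it. Taking the menu of all plans gives jKG.

### 2.3 The alternating policy and its discrete approximation

In *exact aKG*, the incumbent $a^n=(x^n,g^n)$ maximizes $\bar\mu^n$ over all plans, with $g^n(u)\in\arg\max_y\mu^n(x^n,y,u)$ for every $u$. The menu alternates between

$$
\{(x,g^n):x\in\mathbb X\}\qquad\text{and}\qquad\{(x^n,g):g\text{ a policy}\}.
$$

*Discrete aKG* is Algorithm 3 of Buckingham et al., with fixed hyperparameters. At each step it replaces $\mathbb X$ and $\mathbb Y$ by fresh random Latin hypercubes, and $P$ by the empirical law of a finite sample from $\operatorname{supp}P$. It then forms the incumbent and menu in the same way. We allow the hypercubes to have any sizes of at least two, possibly growing with $n$.

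In both versions, the query in (2) ranges over all of $Q$.

## 3 Long-run behavior of the alternating knowledge gradient

### 3.1 Convergence to partial optima

We begin with what aKG does achieve.

**Proposition 3.1.** *Suppose that each menu consists of plans and that its incumbent maximizes $\bar\mu^n$ over all plans. Then, almost surely,*

$$
\sup_{b\in\mathcal M^n}\bar f(b)-\bar f(a^n)\to0.
$$

*If the menu of all plans is used infinitely often, then $\bar f(a^n)\to\Phi(f)$ almost surely.*

Thus, along its design steps, exact aKG asymptotically finds the best design for its policy. Along its policy steps, it finds the best policy for its design. The proof, in Appendix A.2, adapts the argument of Bect et al. (2019).

### 3.2 Locality of the queries

The next two theorems require one of the following conditions.

- **(I)** The number $s=\nu+d/2$ is an integer. Here $Q=D$ is allowed.
- **(II)** The box $D$ lies in the interior of $Q$. Here $\nu$ is arbitrary.

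Condition (I) holds for the kernel used in the three-dimensional experiments of Buckingham et al., where $s=4$.

**Theorem 3.2.** *Assume (I) or (II), and let $\delta>0$. There is a number $N$, depending only on $\delta,\gamma,\sigma,k,D,Q$, with the following property. For any initial sample, any observed values and any sequence of menus with $\sup\alpha^n>0$, at most $N$ of the queries chosen by (2) satisfy*

$$
\operatorname{dist}(z^{n+1},S^n\cup\partial Q)\ge\delta.
$$

The bound covers the whole infinite run, even though the menus may move arbitrarily. The proof is in Appendices A.3 and A.4. It starts from an identity in which all past queries cancel. This bounds the value of a distant query by the best available value times $C\|e_{n+1}\|_{L^2}^{1/s}$. The squared norms $\|e_n\|_{L^2}^2$ have a bounded sum, so distant queries can be competitive only boundedly often.

### 3.3 Inconsistency of the recommendations

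Let $\mathcal E$ be the event that some open ball meeting $D_P$ never receives a query.

**Theorem 3.3.** *Assume (I) or (II).*

*(a) Exact aKG has $\mathbb P(\mathcal E)=1$, and discrete aKG has $\mathbb P(\mathcal E)>0$.*

*(b) For either version, any recommendation rule and any $K>0$,*

$$
\inf_n\mathbb P(r^n>K)>0,
$$

*and, almost surely on $\mathcal E$,*

$$
\mathbb P(r^n>K\text{ infinitely often}\mid\mathcal F^\infty)>0.
$$

*In particular, neither version is consistent, and the expected regret stays bounded away from zero.*

For exact aKG, almost every infinite run therefore ends with a positive posterior probability of having failed by any prescribed amount. The proof, in Appendix A.5, shows that dense sampling would defeat itself. It would reveal $f$, the incumbents would settle, and Theorem 3.2 would then stop the sampling from being dense.

### 3.4 Short length scales

Theorem 3.3 leaves open whether failure is merely a rare event. The next result shows that it need not be.

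Let $\mathbb X=\mathbb Y=\mathbb U=[0,1]$ and $Q=D$. Let $P$ be uniform on $J\ge1$ fixed, distinct scenarios $u_1,\dots,u_J\in(0,1)$. Take a centered, unit-variance, isotropic Matérn prior with $\nu\in\{\frac12,\frac32,\frac52,\dots\}$ and length scale $\ell$. Fix $\sigma\ge0$ and

$$
\frac{J}{J+1}<\beta<1.
$$

Let $G$ consist of $\lfloor\ell^{-\beta}\rfloor$ points spread evenly over $[0,1]$. The initial sample evaluates each point of $G\times G\times\{u_1,\dots,u_J\}$ exactly $\lceil\log(1/\ell)\rceil$ times. Once is enough if $\sigma=0$.

**Theorem 3.4.** *For exact aKG, as $\ell\to0$,*

$$
\frac{\bar f(a^{n_0})}{\Phi(f)}\to\sqrt\beta
\qquad\text{and}\qquad
\frac{\sup_{n\ge n_0}\bar f(a^n)}{\Phi(f)}\to\sqrt\beta
$$

*in probability. In particular, the probability that $\bar f(a^n)\to\Phi(f)$ tends to zero.*

With two scenarios, the permanent loss can be arbitrarily close to $1-\sqrt{2/3}\approx18\%$ of the optimum. From the same initial sample, jKG converges to the optimum for every $\ell$. The proof, in Appendix A.6, shows that the lines searched from a good initial plan do not lead to any other good plan.

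## 4 Discussion

A global model and an unrestricted choice of queries do not make an alternating method global. The similar empirical performance of aKG and jKG hides a difference in their limits. By Proposition 3.1, any infinite schedule of joint steps, however sparse, removes that difference for the exact algorithm.

Theorem 3.2 is not specific to alternation. For example, it applies when the final decision concerns one slice of the query space, as in optimization with a continuous fidelity parameter. Dividing the acquisition function by a cost bounded above and away from zero only changes $\gamma$.

Several cases remain open. We have not treated non-integer $s$ with $Q=D$, which includes the six-dimensional experiments of Buckingham et al. There the prior precision operator is non-local, and our estimate would need control of the posterior covariance outside $Q$. Squared exponential kernels and refitted hyperparameters are also outside our results. Finally, Theorem 3.4 uses an initial sample that grows as $\ell\to0$. We do not know the limiting probability of failure for an initial sample of fixed size.

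## Appendix A: Theoretical Results

### A.1 Notation and standard facts

Rescale the coordinates and the output so that $k(z,z)=1$ and the reproducing kernel Hilbert space of $k$ is $H^s(\mathbb R^d)$, with inner product

$$
\langle\varphi,\psi\rangle=(A\varphi,\psi)_{L^2},\qquad A=c_0(1-\Delta)^s.
$$

Write $\|\cdot\|_t$ for the Sobolev norm of order $t$, normalized with the same constant $c_0$. Note that $s>d/2>1$. Constants $c,C,p>0$ may change from line to line, and $B(z,\delta)$ is an open ball. We use three standard facts.

**(F1)** Almost surely, $\mu^n$ and $k^n$ converge uniformly on $D$ and $D^2$ to the continuous conditional mean $\mu^\infty$ and covariance $k^\infty$ given $\mathcal F^\infty$ (Bect et al., 2019).

**(F2)** For $\psi\in C_c^\infty(\mathbb R^d)$, the laws of $f$ and $f+\psi$ on $C(D)$ are equivalent. The law of $f$ has full support in $C(D)$. These follow from the Cameron–Martin and support theorems (Bogachev, 1998).

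**(F3)** Let $\eta$ be smooth, with $\eta$ and all its derivatives bounded. Multiplication by $\eta$ is bounded on $H^s$, and $A\eta-\eta A$ is bounded from $H^t$ to $H^{t-2s+1}$ for $t\in\{s-1,s\}$. The norms are at most $C\|\eta\|_{C^m}$ for some $m=m(s,d)$. Away from the origin, the convolution kernel of $A$ is bounded by $C_p|w|^{-p}$ for every large $p$ (E. M. Stein, 1993, Chapter VI).

The posterior covariance $k^n$ is the reproducing kernel of a space $H_n$. For $\sigma>0$, this is $H^s$ with inner product

$$
[\varphi,\psi]_n=\langle\varphi,\psi\rangle+\sigma^{-2}\sum_{i\le n}\varphi(z^i)\psi(z^i).
$$

For $\sigma=0$, it is the subspace of functions vanishing at $z^1,\dots,z^n$, with $[\cdot,\cdot]_n=\langle\cdot,\cdot\rangle$. In both cases $\|e_z^n\|_s\le1$.

For a finite signed measure $\lambda$ on $Q$, put $\varphi_\lambda=\int k^n(\cdot,w)\,\lambda(dw)$, leaving $n$ implicit. Then

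$$
[\varphi_\lambda,\psi]_n=\int\psi\,d\lambda\quad(\psi\in H_n),\qquad
|\varphi_\lambda(w)|\le\sqrt{1+\sigma^2}\,\Bigl|\int e_w^n\,d\lambda\Bigr|.\tag{3}
$$

By (1), the kernel $k-\sum_{i\le n}e_i\otimes e_i$ is positive semidefinite. Testing on finite combinations of kernel functions and using density gives

$$
\sum_{n\ge1}\langle e_n,\psi\rangle^2\le\|\psi\|_s^2\quad(\psi\in H^s),\qquad
\sum_{n\ge1}e_n(w)^2\le1\quad(w\in\mathbb R^d).\tag{4}
$$

### A.2 Convergence to partial optima

*Proof of Proposition 3.1.* Since $a^n$ is a global maximizer,

$$
0\le\alpha^n(z^{n+1})\le\mathbb E[\Phi(\mu^{n+1})\mid\mathcal F^n]-\Phi(\mu^n).
$$

Also $\mathbb E\Phi(\mu^n)\le\mathbb E\Phi(f)<\infty$. Summing over $n$ and using (2) shows that $\sup\alpha^n\to0$ almost surely.

For $\lambda=b-a^n$ with $b\in\mathcal M^n$,

$$
\alpha^n(w)\ge\mathbb E_Z\Bigl(Z\int e^n_w\,d\lambda-2\|\mu^n\|_{C(D)}\Bigr)_+.
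$$

The norms $\|\mu^n\|_{C(D)}$ are bounded by (F1), so $\int e_w^n\,d\lambda\to0$ uniformly in $b$ and $w\in Q$. By (3), uniformly in $b$,

$$
\iint k^\infty\,d\lambda\,d\lambda\le\iint k^n\,d\lambda\,d\lambda\le2\|\varphi_\lambda\|_{C(D)}\to0.\tag{5}
$$

Differences of probability measures on $D$ form a compact metrizable space under weak convergence. Let $\mathcal N$ be its closed subset on which $\iint k^\infty\,d\lambda\,d\lambda=0$. Conditionally on $\mathcal F^\infty$, the equality $\int f\,d\lambda=\int\mu^\infty\,d\lambda$ holds almost surely on a countable dense subset of $\mathcal N$, and hence on all of $\mathcal N$.

For any $b^n\in\mathcal M^n$, every limit point $\lambda$ of $b^n-a^n$ lies in $\mathcal N$ by (5), and satisfies $\int\mu^\infty\,d\lambda\le0$. Thus $\int f\,d\lambda\le0$, proving the first claim.

If the menu of all plans occurs infinitely often, (5) and the triangle inequality put every difference of two plans in $\mathcal N$. The preceding argument then applies to arbitrary plans $b^n$. ∎

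### A.3 A screening inequality

For $\eta$ as in (F3), define

$$
\Gamma_\eta(\varphi,\psi)=\langle\eta\varphi,\psi\rangle-\langle\varphi,\eta\psi\rangle.
$$

This form involves neither the queries nor the noise level.

**Lemma A.1.** *Let $\varphi=\varphi_\lambda$, and suppose that $\eta$ vanishes on $\operatorname{supp}\lambda$. Then*

$$
\|\eta\varphi\|_s^2\le[\eta\varphi,\eta\varphi]_n=\Gamma_\eta(\varphi,\eta\varphi),
\qquad
\eta(z)\int e_z^n\,d\lambda=\Gamma_\eta(\varphi,e_z^n).
$$

*Proof.* Multiplication by $\eta$ preserves $H_n$. For $\psi\in H_n$, (3) gives $[\varphi,\eta\psi]_n=0$. Subtract this from $[\eta\varphi,\psi]_n$. The sums over the queries cancel, leaving $[\eta\varphi,\psi]_n=\Gamma_\eta(\varphi,\psi)$. Now take $\psi=\eta\varphi$ and $\psi=e_z^n$. ∎

Let $S\supseteq\operatorname{supp}\lambda$ be compact and non-empty, and let $\operatorname{dist}(z,S)\ge\delta$. We use either of two families of sets, indexed by $t\in[0,1]$.

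- **(i)** For integer $s$, let $O=B(z,\delta)$ and $\Omega_t=B(z,(1+t)\delta/3)$.
- **(ii)** For any $s$, let $O=\{w:\operatorname{dist}(w,S)<\delta\}$ and $\Omega_t=\{w:\operatorname{dist}(w,S)>(2-t)\delta/3\}$.

In both cases, $z\in\Omega_0$, the set $\Omega_1$ misses $S$, and $\Omega_1\setminus\Omega_0\subset O$. For $\varphi=\varphi_\lambda$, put

$$
F(t)=\inf\{\|\psi\|_s:\psi=\varphi\text{ on }\Omega_t\},\qquad\Lambda=\|\varphi\|_{L^1(O)}.
$$

**Proposition A.2.** *In either case,*

$$
F(1/2)\le C\Lambda,\qquad\Bigl|\int e_z^n\,d\lambda\Bigr|\le C\|e_z^n\|_{s-1}\,\Lambda,
$$

*where $C$ depends only on $s,d,\delta$ and an upper bound for the volume $|O|$.*

*Proof.* Fix $0\le t<t'\le1$. Put $\tau=t'-t$ and $V_j=\Omega_{t+j\tau/5}$ for $j=0,\dots,5$. Each $V_j$ is at distance at least $\delta\tau/15$ from the complement of $V_{j+1}$. Mollifying indicators gives smooth $\eta,\zeta$ with values in $[0,1]$ and derivatives of order $m$ bounded by $C_m\tau^{-m}$, such that

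$$
\eta=1\text{ on }V_2,\quad\eta=0\text{ off }V_3,\qquad
\zeta=1\text{ on }V_4\setminus V_1,\quad\zeta=0\text{ off }V_5\setminus V_0.
$$

Split $\varphi$ into

$$
\varphi_0=\zeta\varphi,\qquad\varphi_1=(1-\zeta)\eta\varphi,\qquad\varphi_2=(1-\zeta)(1-\eta)\varphi.
$$

The function $\varphi_1$ vanishes off $V_1$, and $\varphi_2$ vanishes on $V_4$. Hence

$$
\Gamma_\eta(\varphi_1,\psi)=\langle\varphi_1,(1-\eta)\psi\rangle,\qquad
\Gamma_\eta(\varphi_2,\psi)=-\langle\varphi_2,\eta\psi\rangle.
$$

Each pairs two functions whose supports are at least $\delta\tau/15$ apart. In case (i), both vanish because $A$ is a differential operator. In case (ii), the kernel estimate in (F3) bounds such a pairing by $C\tau^{-p}$ times the $L^1$ norm of either function times the $L^2$ norm of the other. In that case both $(1-\eta)\psi$ and $\varphi_2$ are supported in $O$. Applying the commutator estimate in (F3) to $\varphi_0$, we obtain in both cases

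$$
|\Gamma_\eta(\varphi,\psi)|\le C\tau^{-p}\Bigl(\min\{\|\varphi_0\|_{s-1}\|\psi\|_s,\ \|\varphi_0\|_s\|\psi\|_{s-1}\}+F(t')\|\psi\|_{L^1(O)}+\Lambda\|\psi\|_0\Bigr).\tag{6}
$$

Both $\|\varphi_0\|_s$ and $\|\eta\varphi\|_s$ are at most $C\tau^{-p}F(t')$. Since $L^1$ embeds in $H^{-s}$, we also have $\|\varphi_0\|_{-s}\le C\Lambda$. Interpolation, with $\theta=1/(2s)$, gives

$$
\|\varphi_0\|_{s-1}\le C\tau^{-p}F(t')^{1-\theta}\Lambda^\theta.
$$

Take $\psi=\eta\varphi$ in (6). Since $F(t)\le\|\eta\varphi\|_s$, Lemma A.1 and Young's inequality yield

$$
F(t)^2\le C\tau^{-p}\bigl(F(t')^{2-\theta}\Lambda^\theta+F(t')\Lambda\bigr)
\le\tfrac12F(t')^2+C\tau^{-p'}\Lambda^2
$$

for some $p'$. Choose $q\in(0,1)$ with $2q^{p'}>1$, and iterate along $t_j=1-q^j/2$:

$$
F(1/2)^2\le2^{-m}F(t_m)^2+C\Lambda^2\sum_{j<m}(2q^{p'})^{-j}.
$$

Because $F\le\|\varphi\|_s<\infty$, letting $m\to\infty$ proves the first inequality. For the second, use (6) with $t=0$, $t'=1/2$ and $\psi=e_z^n$. Then $\eta(z)=1$, so Lemma A.1 applies, and $\|\psi\|_{L^1(O)}\le C\|\psi\|_0\le C\|\psi\|_{s-1}$. ∎

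### A.4 Locality of the queries

We first pass from individual comparisons to the acquisition function.

**Lemma A.3.** *Let $O\subset Q$ have positive volume, and let $0\le\varepsilon\le1$. Suppose that every $\lambda=b-a^n$ with $b\in\mathcal M^n$ satisfies*

$$
\Bigl|\int e_z^n\,d\lambda\Bigr|\le\frac{\varepsilon}{|O|\sqrt{1+\sigma^2}}\,\|\varphi_\lambda\|_{L^1(O)}.
$$

*Then $\alpha^n(z)\le2\varepsilon\sup_Q\alpha^n$.*

*Proof.* Put $\Psi_w(t)=\sup_\lambda\int(\mu^n+te_w^n)\,d\lambda$. This is non-negative because $\lambda=0$ is allowed. Since $\int\mu^n\,d\lambda\le0$, the hypothesis and (3) give

$$
\int(\mu^n+Ze_z^n)\,d\lambda
\le\frac{\varepsilon}{|O|}\int_O\Bigl(\int\mu^n\,d\lambda+\Bigl|Z\int e_w^n\,d\lambda\Bigr|\Bigr)dw
\le\frac{\varepsilon}{|O|}\int_O\bigl(\Psi_w(Z)+\Psi_w(-Z)\bigr)\,dw.
$$

Take the supremum over $\lambda$, and then the expectation over $Z$. ∎

*Proof of Theorem 3.2.* Under (II), decrease $\delta$ so that the $\delta$-neighborhood of $D$ lies in $Q$. Consider a query with $\operatorname{dist}(z^{n+1},S^n\cup\partial Q)\ge\delta$. Apply Proposition A.2 with $S=S^n$, using case (i) under (I) and case (ii) under (II). In both cases $O\subset Q$.

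If $\|e_{n+1}\|_{s-1}$ were below a sufficiently small constant, Lemma A.3 would apply with $\varepsilon<\gamma/2$, contradicting (2). Since

$$
\|e_{n+1}\|_{s-1}\le\|e_{n+1}\|_0^{1/s}\|e_{n+1}\|_s^{1-1/s}\le\|e_{n+1}\|_0^{1/s},
$$

every such query has $\|e_{n+1}\|_0\ge c$.

Choose $\chi\in C_c^\infty$ equal to one on $Q$. Each $e_n$ is a combination of the functions $k(\cdot,z^i)$ with $z^i\in Q$, so $e_n(w)=\langle e_n,\chi k(\cdot,w)\rangle$. By (4),

$$
\sum_n\|e_n\|_0^2\le C\int_{\mathbb R^d}\|\chi k(\cdot,w)\|_s^2\,dw.
$$

The integrand is bounded. It also decays exponentially, as do the Matérn kernel and its derivatives away from the origin. The right side is therefore a finite constant, which bounds the number of these queries. ∎

**Lemma A.4.** *Both versions of aKG have $\sup\alpha^n>0$ for all $n\ge n_0$, almost surely.*

*Proof.* At a design step, choose $b=(x,g^n)$ in the menu with $x$ different from $x^n$ and from every design queried so far. At a policy step, choose $b$ with a constant policy $y$ that has not been queried and that differs from $g^n$ with positive probability. In the discrete version these choices exist almost surely, since the hypercubes are fresh.

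Take a smooth function of the relevant variable that has a strict global maximum at the chosen value and vanishes at all queried values. Multiplying by $\chi$ gives $\psi\in H_n$ with $\int\psi\,d\lambda>0$, where $\lambda=b-a^n$. Hence $\int\varphi_\lambda\,d\lambda=[\varphi_\lambda,\varphi_\lambda]_n>0$. Some $w\in D$ then has $\int e_w^n\,d\lambda\ne0$, which implies $\alpha^n(w)>0$. ∎

### A.5 Inconsistency of the recommendations

We need a version of the standard uniqueness property of Gaussian maxima (compare Kim and Pollard, 1990).

**Lemma A.5.** *Almost surely, all optimal plans for $f$ define the same measure on $D$.*

*Proof.* Fix $\psi\in C_c^\infty$. The convex function $t\mapsto\Phi(f+t\psi)$ is differentiable at almost every $t$. By Fubini's theorem, it is almost surely differentiable at some deterministic $t$. By (F2), the same holds at $t=0$. Every optimal plan $a$ gives a supporting line at zero with slope $\bar\psi(a)$, so these slopes agree. Apply this to a countable family of $\psi$ dense in $C(D)$. ∎

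*Proof of Theorem 3.3(a).* Off $\mathcal E$, every neighborhood of every $w\in D_P$ receives infinitely many queries, because $D_P$ has no isolated points. Averaging many observations close to $w$ shows that $k^\infty(w,w)=0$. Since $\mathcal E\in\mathcal F^\infty$, (F1) and continuity imply that

$$
\mu^n\to f\text{ uniformly on }D_P,\quad\text{almost surely off }\mathcal E.\tag{7}
$$

Call $w\in D_P\cap\operatorname{int}D$ *abandoned* if some neighborhood of $w$ misses $S^n$ for all large $n$. By Theorem 3.2 and Lemma A.4, a smaller neighborhood then receives only finitely many queries. Thus, almost surely, there is no abandoned point off $\mathcal E$.

*Exact version.* Suppose that the convergence in (7) holds. By Lemma A.5, the optimal design $x^*$ is unique, so $x^n\to x^*$. The function $f(x^*,\cdot,u)$ is non-constant for $P$-almost every $u$, since otherwise we could alter an optimal policy on a set of positive probability. We can therefore choose $u_0\in\operatorname{supp}P\cap\operatorname{int}\mathbb U$ and $y_0\in\operatorname{int}\mathbb Y$ with

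$$
f(x^*,y_0,u_0)<\max_yf(x^*,y,u_0).
$$

For all large $n$ and all $u\in\operatorname{supp}P$ near $u_0$, the value $g^n(u)$ stays outside a fixed neighborhood of $y_0$. For any interior $x_0\ne x^*$, the point $(x_0,y_0,u_0)$ is then abandoned. Hence $\mathbb P(\mathcal E)=1$.

*Discrete version.* Let $x_1,y_1\in[0,1]$ denote the first coordinates of $x,y$ after rescaling their ranges. By (F2), there is positive probability that $|f-x_1-y_1|<1/20$ throughout $D$. If the convergence in (7) also holds, then $|\mu^n-x_1-y_1|<1/10$ on $D_P$ for large $n$.

Every Latin hypercube of size at least two contains a point whose first coordinate is at least $1/2$. The incumbent design and every value of the incumbent policy therefore have first coordinate greater than $3/10$. So $S^n$ misses $\{x_1<3/10,\ y_1<3/10\}$, which contains an abandoned point. The positive-probability event above is thus contained in $\mathcal E$, up to a null set. ∎

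*Proof of Theorem 3.3(b).* Write $\mathcal E$ as a countable union of events $\mathcal E_B$, on which a rational ball $B$ meeting $D_P$ receives no query. We may take each $B$ so small that its projection does not cover $\mathbb X$. Choose a smooth $\psi$ that is positive in $B$ and zero elsewhere. Then $\Phi(\psi)>0$ and $\Phi(-\psi)=0$.

Let $\Theta_t$ replace $f$ by $f+t\psi$, leaving the noise and seed unchanged. On $\mathcal E_B$, it changes no query, observation or recommendation. For $t>0$, the terms $\pm t\bar\psi(\hat a^n)$ therefore cancel in the sum of the two regrets, giving

$$
r^n\circ\Theta_t+r^n\circ\Theta_{-t}\ge t\,\Phi(\psi)-4\|f\|_{C(D)}\qquad\text{on }\mathcal E_B.\tag{8}
$$

Let $\mathcal A\subset\mathcal E_B$ be any $\mathcal F^\infty$-measurable event of positive probability. It is invariant under $\Theta_{\pm t}$. Choose $t$ so large that the right side of (8) exceeds $2K$ on a subset $\mathcal A'\subset\mathcal A$ of positive probability. With $\mathcal A_n=\mathcal A\cap\{r^n>K\}$,

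$$
\mathcal A'\subset\Theta_t^{-1}\mathcal A_n\cup\Theta_{-t}^{-1}\mathcal A_n\qquad\text{for every }n.
$$

Both shifted laws are absolutely continuous with respect to $\mathbb P$ by (F2). Hence $\inf_n\mathbb P(\mathcal A_n)>0$. Together with part (a), this proves the first claim.

It also gives $\mathbb P(\mathcal A_n\text{ infinitely often})>0$. Thus the subset of $\mathcal E_B$ on which $\mathbb P(r^n>K\text{ infinitely often}\mid\mathcal F^\infty)=0$ must be null, proving the second claim. ∎

### A.6 Short length scales

For integer $s$, screening strengthens exponentially with distance.

**Lemma A.6.** *Let $s$ be an integer. There are $c,C,R_0$, depending only on $s,d$, such that $\operatorname{dist}(z,\operatorname{supp}\lambda)\ge R\ge R_0$ implies*

$$
|\varphi_\lambda(z)|\le Ce^{-cR}\sqrt{k^n(z,z)}\,\|\varphi_\lambda\|_{L^1(B(z,R))}.
$$

*Proof.* Write $\varphi=\varphi_\lambda$ and $E(t)=\sum_{|\iota|\le s}\int_{B(z,t)}|\partial^\iota\varphi|^2$. For $t,h\ge1$ with $t+h\le R$, take $\eta$ equal to one on $B(z,t)$ and zero off $B(z,t+h)$, with derivatives of orders $1,\dots,s$ bounded by $C/h$.

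The inner product $\langle\cdot,\cdot\rangle$ is a positive combination of $L^2$ products of derivatives of order at most $s$. In $\Gamma_\eta(\varphi,\eta\varphi)$, the terms in which no derivative falls on $\eta$ cancel. Lemma A.1 gives

$$
E(t)\le C[\eta\varphi,\eta\varphi]_n\le C'h^{-1}E(t+h).
$$

Fix $h\ge2C'$ and iterate to obtain $E(1+h)\le Ce^{-cR}E(R-2)$.

Cover $B(z,R-2)$ by balls of radius $1/2$ whose doubles have bounded overlap and lie in $B(z,R)$. Proposition A.2, in case (i) with $\delta=1$, gives $E(R-2)^{1/2}\le C\|\varphi\|_{L^1(B(z,R))}$. Finally, the cut-off with $t=1$ and the reproducing property give

$$
|\varphi(z)|^2\le k^n(z,z)[\eta\varphi,\eta\varphi]_n\le Ck^n(z,z)E(1+h).\qquad∎
$$

We now work in the setting of Theorem 3.4. After the rescaling in Appendix A.1, $D=[0,T]^3$ with $T$ a constant multiple of $1/\ell$. The scenarios are at distances of order $T$ from each other and from $\partial\mathbb U$. Put

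$$
L=\sqrt{2\log T},\qquad\rho=(\log T)^2,\qquad W(w)=L^{-1}\sup_{n\ge0}\mu^n(w)\ge0.
$$

"With high probability" means with probability tending to one as $T\to\infty$.

Apply Lemmas A.3, A.4 and A.6 with $O=B(z,R)$. Since $R^3e^{-cR}\to0$, there is a constant $R$, independent of $T$, such that

$$
\operatorname{dist}(z^{n+1},S^n\cup\partial D)<R\qquad\text{for all }n\ge n_0.\tag{9}
$$

**Lemma A.7.** *Each of the following holds with high probability.*

*(a) For all $n$ and $w\in D$, if none of the first $n$ queries is within $\rho$ of $w$, then $|\mu^n(w)|\le2$.*

*(b) Fix $m\ge1$, $E\ge0$ and $\varepsilon>0$. Let $\mathcal T\subset D^m$ be deterministic and covered by $T^{E+o(1)}$ unit cubes. Suppose that the points of each tuple in $\mathcal T$ are more than $2\rho$ apart. Then*

$$
\sum_{i=1}^mW(w_i)^2\le E+\varepsilon\qquad\text{for all }(w_1,\dots,w_m)\in\mathcal T.
$$

*Proof.* Take a $1/\rho$-net of $D$ with $T^{o(1)}$ points per unit cube. Let $\omega$ be the largest oscillation of $f$ between points of $D$ at distance at most $1/\rho$. Dudley's entropy bound gives $\mathbb E\omega\le C\sqrt{\log T/\rho}\to0$. The corresponding oscillation of $\mu^n$ is at most $\mathbb E[\omega\mid\mathcal F^n]$. By Doob's inequality, with high probability it is at most one for all $n$.

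At a net point $w$, define

$$
\tilde\mu^n(w)=\sum_{i\le n}Z^ie_i(w)\,\mathbf 1\{|z^i-w|<\rho/2\}.
$$

Apply Lemma A.6 at time $i-1$, with $\lambda$ a multiple of the point mass at $z^i$. Cauchy–Schwarz and (4) give

$$
\sum_ie_i(w)^2\,\mathbf 1\{|z^i-w|\ge\rho/2\}\le Ce^{-c\rho}\rho^3\int_{B(w,\rho/2)}\sum_ie_i^2\le Ce^{-c\rho}\rho^6.
$$

By Doob's inequality and a union bound, with high probability $|\mu^n-\tilde\mu^n|\le1$ on the net for all $n$. This proves (a).

For (b), consider net points $w_1,\dots,w_m$ more than $\rho$ apart, and levels $b_i\ge0$. Let $v_i^n\le1$ be the accumulated conditional variance of $\tilde\mu^n(w_i)$. Stop each process

$$
\exp\bigl(b_i\tilde\mu^n(w_i)-b_i^2v_i^n/2\bigr)
$$

when $\tilde\mu^n(w_i)$ first reaches $b_i$. Each query moves at most one of these processes, and which one is known in advance. Their product is therefore a martingale. Consequently,

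$$
\mathbb P\bigl(\text{each }\tilde\mu^n(w_i)\text{ reaches }b_i\text{ at some time}\bigr)\le\exp\Bigl(-\tfrac12\sum_ib_i^2\Bigr).
$$

Round a violating tuple in (b) to the net. For large $T$, it reaches some integer levels $0\le b_i\le CL$ with $\sum_ib_i^2\ge(E+\varepsilon/2)L^2$. There are $T^{E+o(1)}$ choices of net tuple and levels, each with probability at most $T^{-E-\varepsilon/2}$. A union bound completes the proof. ∎

*Proof of Theorem 3.4.* A plan $p$ now has $J+1$ *parameters* $x,y_1,\dots,y_J$ and $J$ *points* $p_j=(x,y_j,u_j)$. The distance between two plans is the largest difference between corresponding parameters. A *grid plan* has all its parameters in the rescaled grid $G$. Put

$$
\kappa=\sqrt{\beta(J+1)/J}>1.
$$

**Step 1: the optimum and the initial value.** Each $\bar f(p)$ has variance $1/J+o(1)$. The plans within $3\rho$ of a grid plan are covered by $T^{J\kappa^2+o(1)}$ unit cubes, and all plans by $T^{J+1+o(1)}$. A Gaussian union bound over a net, with the oscillation bound above, gives with high probability

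$$
\sup_{p\text{ within }3\rho\text{ of a grid plan}}\bar f(p)\le(\kappa+o(1))L,\qquad
\Phi(f)\le\bigl(\sqrt{(J+1)/J}+o(1)\bigr)L.\tag{10}
$$

Distinct initial locations have covariances at most $\exp(-T^c)$. The joint law of their $f$-values is therefore within $o(1)$ in total variation of independent standard normals, by the Gaussian relative entropy formula and Pinsker's inequality.

For independent values and $\sqrt\beta<b<\kappa$, a given grid design has a value above $bL$ in every scenario with probability $T^{-J(b^2-\beta)+o(1)}$. There are $T^{\beta+o(1)}$ independent designs, and $\beta>J(b^2-\beta)$. Hence the best grid plan has value $(\kappa+o(1))L$. Applying the same argument to grids with exponent approaching one shows that the second bound in (10) is also sharp.

At the initial locations, $f-\mu^{n_0}$ is Gaussian with variance $O(1/\log T)$, so it is uniformly $o(L)$ with high probability. Thus $\bar\mu^{n_0}(a^{n_0})\ge(\kappa-o(1))L$. For $n\ge n_0$, the martingale $\bar\mu^n(a^{n_0})$ is the conditional expectation of $\bar f(a^{n_0})$, whose variance given $\mathcal F^{n_0}$ is at most one. Since $\bar\mu^n(a^n)\ge\bar\mu^n(a^{n_0})$, the Chebyshev and Doob inequalities give, with high probability,

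$$
\bar f(a^{n_0})\ge(\kappa-o(1))L,\qquad\inf_{n\ge n_0}\bar\mu^n(a^n)\ge(\kappa-o(1))L.\tag{11}
$$

By (10) and (11), it remains to prove that every incumbent is within $3\rho$ of a grid plan.

**Step 2: good plans are isolated.** Fix $\varepsilon>0$ sufficiently small in terms of $J$ and $\kappa$. Call $p$ *strong* if $\sum_jW(p_j)\ge J(\kappa-\varepsilon)$. Then $\sum_jW(p_j)^2\ge J(\kappa-\varepsilon)^2$. Call a strong plan a *root* if it is within $\rho$ of a grid plan. With high probability, the following hold.

- **(A)** If each $w_j$ is within $10\rho$ of the $j$th point of one grid plan, then $\sum_jW(w_j)^2\le J\kappa^2+\varepsilon$.
- **(B)** No strong plan has a parameter within $4\rho$ of $0$ or $T$.
- **(C)** If $q$ is a root, $p$ is strong, and some pair of corresponding parameters differs by at most $4\rho$, then $p$ is within $2\rho$ of $q$.

Statements (A) and (B) follow from Lemma A.7(b) with $E=J\kappa^2$ and $E=J$, respectively. For (B), we use $\kappa>1$. To prove (C), consider a pair $p,q$ that violates it.

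Suppose first that their designs differ by more than $2\rho$. Their $2J$ points are then more than $2\rho$ apart. Since $q$ is near the grid and $p$ nearly shares a parameter with it, such tuples are covered by $T^{J\kappa^2+J+o(1)}$ unit cubes. Their sum of squared $W$-values is at least

$$
2J(\kappa-\varepsilon)^2>J\kappa^2+J+\varepsilon,
$$

which Lemma A.7(b) excludes.

Otherwise, let $I\ne\emptyset$ be the set of scenarios in which their adjustable variables differ by more than $2\rho$. For $j\notin I$, let $w_j$ be whichever of $p_j,q_j$ has the larger $W$-value. For $j\in I$, let $w_j=q_j$. Since $q$ is strong, (A) gives

$$
\sum_j(W(w_j)-\kappa)^2\le(1+2J\kappa)\varepsilon.
$$

Hence $W(p_j)\le\kappa+O(\sqrt\varepsilon)$ for $j\notin I$. Since $p$ is strong, some $i\in I$ has $W(p_i)\ge\kappa-O(\sqrt\varepsilon)$. The points $q_1,\dots,q_J,p_i$ are more than $2\rho$ apart, and such tuples are covered by $T^{J\kappa^2+1+o(1)}$ unit cubes. Their sum of squared $W$-values is at least

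$$
(J+1)\kappa^2-O(\sqrt\varepsilon)>J\kappa^2+1+\varepsilon.
$$

Lemma A.7(b) excludes this too, proving (C).

**Step 3: the incumbent never escapes.** Work on the event that (11), (A)–(C) and Lemma A.7(a) hold. We show by induction on $n\ge n_0$ that $p=a^n$ is within $2\rho$ of a root. By (11), $p$ is strong.

Suppose that some point of $p$ is within $\rho$ of a query $z^{m+1}$ with $n_0\le m<n$. The support $S^m$ lies on the lines

$$
\{x^m\}\times\mathbb Y\times\{u_j\},\qquad\mathbb X\times\{g^m(u_j)\}\times\{u_j\},\qquad j=1,\dots,J.
$$

By (9), some parameter of $p$ is within $\rho+R$ of $0$, of $T$, or of the corresponding parameter of $a^m$. For large $T$, (B) excludes the first two possibilities. In the third, the induction hypothesis places that parameter within $3\rho+R\le4\rho$ of the corresponding parameter of a root. Then (C) gives the claim.

Otherwise, let $I$ be the set of $j$ for which $p_j$ is within $\rho$ of an initial query. This case includes $n=n_0$. Lemma A.7(a) gives $\mu^n(p_j)\le2$ for $j\notin I$, so (11) implies $\sum_{j\in I}W(p_j)\ge J(\kappa-\varepsilon)$. The points indexed by $I$ lie near the points of a single grid plan. By (A) and Cauchy–Schwarz,

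$$
J^2(\kappa-\varepsilon)^2\le|I|\,(J\kappa^2+\varepsilon).
$$

For small $\varepsilon$, this forces $|I|=J$, so $p$ is itself a root.

Every incumbent is therefore within $3\rho$ of a grid plan. Thus both $\bar f(a^{n_0})/L$ and $\sup_{n\ge n_0}\bar f(a^n)/L$ tend to $\kappa$ in probability, while $\Phi(f)/L$ tends to $\sqrt{(J+1)/J}$. The ratio of these limits is $\sqrt\beta$. ∎
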